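# The Largest Local Speed-up of Component-wise EM over EM for Mixtures of Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract**: The component-wise EM algorithm for mixtures (CEMM) updates one component at a time, and was proposed as a remedy for slow EM. We determine the order of the largest gain that it can bring to the local rate of convergence. The setting is a mixture of $J$ exponential families with $m$ parameters, an arbitrary sample, a nondegenerate local maximum of the likelihood and a fixed cyclic order. The speed-up is the relaxation time of EM divided by that of a CEMM cycle. It is at most $4/3$ when $J=2$. For each $J\ge3$ its supremum has exact order $m^{\alpha_J}$, with an explicit exponent. We have $\alpha_3=0.073\ldots$, and $\alpha_J$ tends to $\alpha=\frac2\pi\arctan\frac12=0.295\ldots$. The speed-up never exceeds $11m^\alpha$. For every $J\ge 3$ the order is attained by Gaussian mixtures with known covariances and some mean coordinates fixed. For $J=3$ it is attained by unrestricted Gaussian mixtures, for which the largest speed-up in dimension $d$ has order $d^{\,0.146\ldots}$.

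## 1 Introduction

The EM algorithm of Dempster, Laird and Rubin (1977) is the usual way to fit a finite mixture, and it is slow when the components overlap (Redner and Walker 1984). One family of remedies updates the parameters a few at a time. It includes the SAGE algorithm of Fessler and Hero (1994) and, for mixtures, the CEMM algorithm of Celeux, Chrétien, Forbes and Mkhadri (2001), later used by Figueiredo and Jain (2002). Celeux et al. study the convergence of CEMM and report that it is markedly faster than EM on overlapping Gaussian mixtures with three components. They leave a theory of this gain open.

Matrix formulas for the local rates of sequential EM schemes are given by Meng (1994) and Hero and Fessler (1995). The effect of the ordering is studied by van Dyk and Meng (1997). We know of no published bound on the gain of CEMM, and of no example in which the gain is unbounded. Results on related methods suggest a constant. Gauss–Seidel is exactly twice as fast as Jacobi on consistently ordered matrices (Young 1954). A deterministic-scan Gibbs sampler gains at most a factor of two over random scan when gaps are measured in operator norm (Kwon 2026).

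In this paper we show that the gain is bounded by a constant for two components, but not for three or more, and we find its true order. We compare asymptotic rates per cycle, for a fixed updating order, at a nondegenerate local maximum. For mixtures of $J\geq 3$ exponential families with $m$ parameters, the largest speed-up has exact order $m^{\alpha_J}$. The upper bound holds for every sample, and constructed samples attain it. In the model of the experiments of Celeux et al., three Gaussian components with all parameters free, the largest speed-up in dimension $d$ has exact order $d^{2\alpha_3}$.

The gain has the following source. With three or more components, a cycle also rotates the error among the slow directions of EM, and so passes it from slower directions to faster ones. This effect is known for nonreversible diffusions (Hwang, Hwang-Ma and Sheu 1993, Lelièvre, Nier and Pavliotis 2013). In a mixture, the missing information is a sum over pairs of components. This limits the angle of rotation, and the largest angle gives the exponent. To pass from angles to exponents we adapt two ideas from the theory of nonselfadjoint operators: a maximum principle for the resolvent in a sector, and fractional integration as the extreme case (see Gohberg and Krein 1969, 1970).

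Section 2 linearizes the two algorithms. Section 3 proves the upper bounds, and Section 4 presents the examples. Concluding remarks follow, and two appendices complete the constructions.

## 2 EM and CEMM near a local maximum

We consider a mixture $g(y)=\sum_{j=1}^Jp_j\varphi_j(y)$. Each $\varphi_j$ ranges over a regular exponential family, which may depend on $j$. Absorbing the weight into the natural parameter, we write
$$p_j\varphi_j(y)=\psi_j(y)\exp\{\eta_j^{\sf T}s_j(y)\}.$$
The coordinates of $s_j$ are linearly independent, and their span contains the constants. Let $m$ be the dimension of $\eta=(\eta_1,\ldots,\eta_J)$. For unrestricted Gaussian components in $\mathbb R^d$, $m=J(d+1)(d+2)/2$.

Let $\nu$ be the empirical distribution of the sample, and let $t_j=p_j\varphi_j/g$. Updating component $j$ means replacing it by the solution of
$$p_j^+\int s_j\varphi_j^+=\int t_js_j\,d\nu. \tag{1}$$
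EM updates all components from the same $t_1,\ldots,t_J$. A CEMM cycle updates $j=1,\ldots,J$ in turn, recomputing $t_j$ each time and never renormalizing the weights. Any other fixed order reduces to this one by relabelling. The fixed points of both algorithms are the stationary points of
$$\Lambda(\eta)=\int\log g\,d\nu-\Big(\sum_jp_j-1\Big).$$

Fix a stationary point, and transform each $s_j$ linearly so that $p_j\int s_js_j^{\sf T}\varphi_j=I$ there. The left side of (1) then has derivative $I$ in $\eta_j^+$. Differentiating the right side shows that the Jacobian of EM is the symmetric matrix $M$ given by
$$u^{\sf T}Mu=\sum_{j<\ell}\int t_jt_\ell\,(u_j^{\sf T}s_j-u_\ell^{\sf T}s_\ell)^2\,d\nu . \tag{2}$$
The Hessian of $\Lambda$ is $M-I$.

**Assumption 1.** *The matrix $A=I-M$ is positive definite.*

Multiplying normalized weights by $x$ adds $\log x-x+1$ to $\Lambda$. So the assumption says exactly that the point is a local maximum of the likelihood with nonsingular Hessian. We call such a point *regular*.

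Write $M=M_-+M_0+M_-^{\sf T}$, where $M_0$ is block diagonal and $M_-$ is strictly block lower triangular, with one block per component. A linearized CEMM cycle is $u^+=M_-u^++(M-M_-)u$. Its Jacobian is therefore
$$G=I-K^{-1}A,\qquad K=I-M_-.$$
With $\rho$ denoting the spectral radius, the relaxation times of the two algorithms are
$$\tau_E=\frac1{1-\rho(M)}=\|A^{-1}\|,\qquad \tau_C=\frac1{1-\rho(G)} .$$
EM maps into the set $\sum p_j=1$, so restricting it to that set does not change $\rho(M)$. The *speed-up* is $\tau_E/\tau_C$.

For a unit vector $u\in\mathbb C^m$, put
$$a=u^*Au,\qquad k=u^*Ku,\qquad \delta=u^*M_0u .$$

**Lemma 1.** *Under Assumption 1, we have $0<a\le1$ and $0\le\delta\le1$, and*

*(i) $\sum_{j\ne\ell}|u_j^*M_{j\ell}u_\ell|\le\delta$;*

*(ii) $|k-1|\le\delta/2$ and $\operatorname{Re}k=(1+\delta+a)/2\ge3/4$;*

*(iii) $\rho(G)<1$ and $\rho(A^{-1}K)\le\tau_C\le2\rho(A^{-1}K)$.*

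**Proof.** The ranges of $a$ and $\delta$ follow from $0\preceq M\prec I$. By (2),
$$M_{j\ell}=-\int t_jt_\ell s_js_\ell^{\sf T}d\nu\quad(j\ne\ell),\qquad M_{jj}=\sum_{\ell\ne j}\int t_jt_\ell s_js_j^{\sf T}d\nu .$$
So (i) follows from $2|xy|\le|x|^2+|y|^2$. It gives $|k-1|\le\delta/2$ and $1-a\le2\delta$. Together with $1-a=\delta+2\operatorname{Re}(1-k)$, this proves (ii).

An eigenvalue of $G$ has the form $1-\zeta$, where $Au=\zeta Ku$ and hence $\zeta=a/k$. As in the classical proof that Gauss–Seidel converges,
$$1-|1-\zeta|^2=\frac{2a\operatorname{Re}k-a^2}{|k|^2}=|\zeta|\,\frac{1+\delta}{|k|}\ge|\zeta| .$$
Thus $|\zeta|/2\le1-|1-\zeta|\le|\zeta|$. The numbers $1/\zeta$ are the eigenvalues of $A^{-1}K$, and (iii) follows. □

## 3 Upper bounds on the speed-up

### 3.1 The exponents

Let $J\ge3$ and $\omega=e^{2\pi i/J}$. For nonnegative $c_1,\ldots,c_{J-1}$, not all zero, put $b(h)=\sum_rc_r\omega^{rh}$. Define
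$$\kappa_J=\max_c\frac{\sum_{r=1}^{J-1}c_r\cot(\pi r/J)}{b(0)+2\sum_{h=1}^{J-1}|b(h)|},\qquad \alpha_J=\frac2\pi\arctan\kappa_J,\qquad \alpha=\frac2\pi\arctan\frac12 . \tag{3}$$
Replacing $c_r$ by $c_{J-r}$ changes only the sign of the ratio. So $\kappa_J$ also bounds its absolute value. We shall use the elementary sum
$$\sum_{h=1}^{J-1}\Big(1-\frac hJ\Big)\omega^{rh}=-\frac12+\frac i2\cot\frac{\pi r}J\qquad(1\le r<J). \tag{4}$$
Since $\sum_h\operatorname{Im}b(h)=0$, it gives
$$\sum_{r=1}^{J-1}c_r\cot\frac{\pi r}J=\sum_{h=1}^{J-1}\Big(1-\frac{2h}J\Big)\operatorname{Im}b(h). \tag{5}$$

**Proposition 1.** *We have $\kappa_3=1/(5\sqrt3)$, $\kappa_J\to1/2$ as $J\to\infty$, and*
$$\frac1{6\sqrt3}\le\frac{\cot(\pi/J)}{2J-1}\le\kappa_J<\frac12 .$$

**Proof.** The upper bound follows from (5). For the lower bounds take $c=(1,0,\ldots,0)$ and use the fact that $x\cot x$ decreases.

When $J=3$, we have $|b(1)|=|b(2)|\ge c_1-c_2/2$. The denominator in (3) is then at least $5(c_1-c_2)$, and the numerator is $(c_1-c_2)/\sqrt3$. This matches the lower bound.

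For the limit take $c_r=1-r/J$. By (4), $|b(h)|=1/(2\sin(\pi h/J))$ for $1\le h<J$. The denominator is asymptotic to $(2J/\pi)\log J$, and the numerator to $(J/\pi)\log J$. □

### 3.2 The angle of the CEMM splitting

Let $\mathcal R$ be the compact set of values of $a/k$ as $u$ ranges over the complex unit sphere.

**Lemma 2.** *Under Assumption 1, every $z\in\mathcal R$ satisfies $|\arg z|\le\arctan\frac12$. If $J\ge3$, it also satisfies*
$$|\arg z|\le\arctan\kappa_J+3\sqrt{|z|} .$$

**Proof.** By Lemma 1, $|\operatorname{Im}k|\le\delta/2$ and $\operatorname{Re}k\ge\delta$. This is the first claim.

For the second, consider the positive semidefinite $J\times J$ matrix with entries $B_{j\ell}=u_j^*A_{j\ell}u_\ell$. It satisfies
$$\mathbf 1^{\sf T}B\mathbf 1=a,\qquad \operatorname{tr}B=1-\delta,\qquad k=1+\sum_{j>\ell}B_{j\ell}.$$
Let $b'(h)=\sum_\ell B_{\ell+h,\ell}$, with indices modulo $J$. Then $b'(h)=\sum_{r=0}^{J-1}c_r\omega^{rh}$, where
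$$c_r=\frac1J\sum_{j,\ell}\omega^{-rj}B_{j\ell}\,\omega^{r\ell}\ge0,\qquad c_0=\frac aJ .$$
We have $b'(0)=1-\delta$, and $\sum_{h\ne0}|b'(h)|\le\delta$ by Lemma 1(i). For $b=b'-c_0$, the denominator in (3) is therefore at most $1+\delta+2a$.

Put $\chi_j=j/J-1/2$. Pairing $B_{j\ell}$ with $B_{\ell j}$ in (5) gives
$$\frac12\sum_{r=1}^{J-1}c_r\cot\frac{\pi r}J=\sum_{j>\ell}\Big(1-\frac{2(j-\ell)}J\Big)\operatorname{Im}B_{j\ell}=\operatorname{Im}k-2\operatorname{Im}(\chi^{\sf T}B\mathbf 1).$$
Since $A\preceq I$, we have $\chi^{\sf T}B\chi\le1/4$. Hence $2|\chi^{\sf T}B\mathbf 1|\le\sqrt a$ by Cauchy–Schwarz, and
$$|\operatorname{Im}k|\le\frac{\kappa_J}2(1+\delta+2a)+\sqrt a\le\kappa_J\operatorname{Re}k+\frac54\sqrt a .$$
The claim follows from $\operatorname{Re}k\ge3/4$ and $a=|zk|\le3|z|/2$. □

### 3.3 From the angle to the rate

**Lemma 3.** *Let Assumption 1 hold. Let $0<\phi\le\arctan\frac12$ and $D\ge0$, and suppose that $|\arg z|\le\phi+D\sqrt{|z|}$ on $\mathcal R$. With $\beta=2\phi/\pi$ and $c=D/(2\sin(\phi/2))$,*
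$$\tau_E\le\frac{4(1+c)^2}{\sin\phi}\,(2m)^\beta\,\tau_C .$$

**Proof.** Let $v$ be a real unit eigenvector for the smallest eigenvalue of $A$, and put
$$f(z)=v^{\sf T}(A-zK)^{-1}v .$$
Then $f(0)=\tau_E$. For every unit vector $u$,
$$|u^*(A-zK)u|=|k|\,|a/k-z|\ge\tfrac34\operatorname{dist}(z,\mathcal R).$$
Hence $|f(z)|\le4/(3\operatorname{dist}(z,\mathcal R))$. Also, $f$ is a polynomial divided by $\prod_{j=1}^m(z-\zeta_j)$, where the $\zeta_j$ are the eigenvalues of $K^{-1}A$. They lie in $\mathcal R$, and $|\zeta_j|\ge1/\tau_C$ by Lemma 1(iii).

Set
$$\varepsilon=\frac1{(2m)^\beta(1+c)^2\tau_C},\qquad \Omega=\{z:\operatorname{dist}(z,\mathcal R\cup\{0\})<\varepsilon\sin\phi\},$$
and define, with principal branches,
$$F(z)=\big(c+(z+\varepsilon)^{-1/2}\big)^{-2/\beta}.$$

We claim that $\operatorname{Re}F\ge0$ on $\overline\Omega$. For $z\in\overline\Omega$, write $z+\varepsilon=z_1+z_2$ with $z_1\in\mathcal R\cup\{0\}$ and $|z_2-\varepsilon|\le\varepsilon\sin\phi$. Then $|\arg z_2|\le\phi$, and both terms lie in the sector $|\arg|\le\pi/4$. Therefore $\operatorname{Re}(z+\varepsilon)>0$, $|z+\varepsilon|\ge|z_1|$ and
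$$|\arg(z+\varepsilon)|\le\phi+D|z+\varepsilon|^{1/2}.$$
It follows that $(z+\varepsilon)^{-1/2}$ is within distance $D/2$ of the sector $|\arg|\le\phi/2$. This sector is a convex cone, and it contains the disc with centre $c$ and radius $D/2$. So it contains $c+(z+\varepsilon)^{-1/2}$, which proves the claim.

By the open mapping theorem, $\operatorname{Re}F(\zeta_j)>0$. Thus
$$\Phi(z)=\prod_{j=1}^m\frac{F(z)-F(\zeta_j)}{F(z)+\overline{F(\zeta_j)}}$$
has modulus at most one on $\overline\Omega$, and $f\Phi$ is analytic near $\overline\Omega$. The maximum principle gives
$$\tau_E\,|\Phi(0)|\le\frac4{3\varepsilon\sin\phi}.$$
Finally $0<F(0)\le\varepsilon^{1/\beta}$, while $\tau_C\ge1$ gives
$$|F(\zeta_j)|\ge(c+\sqrt{\tau_C})^{-2/\beta}\ge2m\,\varepsilon^{1/\beta}.$$
Hence $|\Phi(0)|\ge\big(\frac{2m-1}{2m+1}\big)^m\ge\frac13$, and the lemma follows. □

**Theorem 1.** *For any mixture of regular exponential families, any sample and any regular local maximum,*
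$$\tau_E\le11\,m^\alpha\,\tau_C .$$
*If $J\ge3$, then also $\tau_E\le C\,m^{\alpha_J}\tau_C$, where $C$ is an absolute constant.*

**Proof.** Apply Lemmas 2 and 3 with $\phi=\arctan\frac12$ and $D=0$, noting that $4\sqrt5\cdot2^\alpha<11$. Then apply them with $\phi=\arctan\kappa_J$ and $D=3$. This angle is bounded below by Proposition 1. □

There are two situations in which the dimension plays no role. The first uses the symmetrization of Young (1954).

**Proposition 2.** *Let Assumption 1 hold.*

*(i) If $J=2$, then $\rho(G)\ge\rho(M)^{4/3}$, and hence $\tau_E\le\frac43\tau_C$.*

*(ii) For every $J$, $\sum_{r\ge0}\|G^r\|\ge\frac34\sum_{r\ge0}\|M^r\|$.*

**Proof.** Let $v$ be as in Lemma 3, and write $\mu=\rho(M)$. We may assume $\mu>0$.

(i) For $0<\xi\le1$, conjugation by $\operatorname{diag}(I,\xi I)$ turns $K(\xi^2I-G)$ into the symmetric matrix
$$T(\xi)=\xi^2I-\xi M-(1-\xi)M_0 .$$
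Here $T(1)=A\succ0$. Lemma 1(i) gives $v^{\sf T}M_0v\ge\mu/2$, so
$$v^{\sf T}T(\xi)v\le\xi^2-\mu(1+\xi)/2\le\xi^2-\mu\sqrt\xi .$$
Thus $T(\xi)$ is singular for some $\xi\ge\mu^{2/3}$, and $\xi^2$ is an eigenvalue of $G$. Finally, $1-\mu^{4/3}\le\frac43(1-\mu)$.

(ii) We have $\sum_rv^{\sf T}G^rv=v^{\sf T}A^{-1}Kv=\tau_E\,v^{\sf T}Kv\ge\frac34\tau_E$, and $\sum_r\|M^r\|=\tau_E$. □

## 4 Examples attaining the bounds

The first result shows that every exponent in Theorem 1 is optimal. Its proof is in Appendix A.

**Theorem 2.** *Let $J\ge3$ and $n\ge1$. Consider Gaussian mixtures on $\mathbb R^J\times(\mathbb R^{2n})^J$ with identity covariances and free weights. The mean of component $j$ is free in the first $J$ coordinates and in the $j$th block of size $2n$, and is zero in the other blocks. Thus $m=J(2n+J+1)$. There is a sample with a regular local maximum at which*
$$\tau_E\ge\tfrac14(n/2)^{\alpha_J}\,\tau_C .$$

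The second concerns the model of Celeux et al. (2001), and is proved in Appendix B. Put
$$\beta_J=\frac2\pi\arctan\frac{\cot(\pi/J)}{2J-1},\qquad\text{so that }\beta_3=\alpha_3 .$$

**Theorem 3.** *Let $J\ge3$, $d\ge J+4$, $q=\lfloor(d-J)/2\rfloor$ and $n=\binom q2$. Consider $J$-component Gaussian mixtures in $\mathbb R^d$ with all weights, means and covariances free. There is a sample with a regular local maximum at which*
$$\tau_E\ge\tfrac14(n/2)^{\beta_J}\,\tau_C .$$

Combining these with Theorem 1 and Proposition 1 gives the main conclusion.

**Corollary 1.** *Take suprema of the speed-up over samples and regular local maxima.*

*(i) For fixed $J\ge3$, the supremum over mixtures of $J$ regular exponential families with at most $m$ parameters has exact order $m^{\alpha_J}$ as $m\to\infty$.*

*(ii) For unrestricted three-component Gaussian mixtures in $\mathbb R^d$, it has exact order $d^{2\alpha_3}$ as $d\to\infty$.*

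*(iii) In the class of (i), no exponent smaller than $\alpha$ is valid for all $J$.*

Both constructions start from a degenerate stationary point and perturb it by a discrete fractional integral. In the next two lemmas, $k$ is a complex number with $0<|\arg k|=\phi<\pi/2$, and $\beta=2\phi/\pi$. We regard $\mathbb C^n=\mathbb R^n\oplus i\mathbb R^n$ as a real Euclidean space, and $K_0$ denotes multiplication by $k$.

**Lemma 4.** *There is a real symmetric positive semidefinite operator $X$ on $\mathbb C^n$ with $\rho(XK_0)=|k|$ and $\|X\|\ge(n/2)^\beta$.*

**Proof.** By conjugation we may assume $\arg k=\phi$. Let $S$ be the $n\times n$ lower shift, and define $Q=(I-S)^{-\beta}$ by the binomial series. This real matrix is triangular with unit diagonal. For $u\in\mathbb C^n$,
$$u^*Qu=\frac1{2\pi}\int_0^{2\pi}(1-e^{i\theta})^{-\beta}\Big|\sum_ru_re^{ir\theta}\Big|^2d\theta ,$$
which lies in the sector $|\arg|\le\phi$. So, with $Q_s$ and $Q_a$ the symmetric and skew parts of $Q$, the Hermitian matrix
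$$Y=Q_s/\cos\phi-iQ_a/\sin\phi$$
is positive semidefinite.

Write $Y=W^*W$, and regard $W$ as a real-linear map from $\mathbb R^n$ to $\mathbb C^n$, with real adjoint $W'$. Then $W'K_0W=\operatorname{Re}(kY)=|k|Q$. Hence $X=WW'$ satisfies $\rho(XK_0)=|k|$.

Moreover, $\|X\|=\|\operatorname{Re}Y\|\ge\mathbf 1^{\sf T}Q\mathbf 1/n$. The number $\mathbf 1^{\sf T}Q\mathbf 1$ is the coefficient of $x^{n-1}$ in $(1-x)^{-\beta-2}$. It equals
$$n\prod_{r=2}^n(1+\beta/r)\ge n\prod_{r=2}^n(1+1/r)^\beta\ge n(n/2)^\beta .\qquad\square$$

**Lemma 5.** *Let $M^0\preceq I$ be a real symmetric block matrix, $K^0=I-M^0_-$ and $V=\ker(I-M^0)$. Suppose that $V$ has a subspace $V_0$, identified isometrically with $\mathbb C^n$, to which $K^0$ compresses as $K_0$, with $|k|<2$. Then there is a positive definite operator $H$ on $V$ with the following properties.*

*(i) $H$ preserves $V_0$ and is scalar on $V\ominus V_0$. Its four $n\times n$ blocks on $V_0=\mathbb R^n\oplus i\mathbb R^n$ are symmetric.*

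*(ii) If $E$ is symmetric and compresses to $H$ on $V$, then for all small $\varepsilon>0$ the matrix $M=M^0-\varepsilon E$ satisfies*
$$A\succ0,\qquad \|A^{-1}\|>\tfrac12(n/2)^\beta\rho(A^{-1}K). \tag{6}$$

**Proof.** For a unitary $U$ on $\mathbb C^n$, let $X_U$ be $UXU^{-1}$ extended by zero. Since $U$ commutes with $K_0$, we have $\rho(X_UK^0)=|k|$. Let $P_V$ be the orthogonal projection onto $V$. By compactness of the unitary group, there is $\gamma>0$ such that
$$\rho\big((X_U+\gamma P_V)K^0\big)<2\quad\text{for all }U.$$
Let $H$ be the inverse of $X_U+\gamma P_V$ on $V$.

On $V_0$, write $H\xi=P\xi+Z\bar\xi$, with $P$ Hermitian and $Z=Z_1+iZ_2$ complex symmetric. Changing $U$ conjugates $P$, so we may choose $U$ to make $P$ real. The blocks of $H$ are then $P+Z_1$, $Z_2$, $Z_2$ and $P-Z_1$. This proves (i).

Taking Schur complements with respect to $V$ shows that $A\succ0$ for small $\varepsilon$, and that $\varepsilon A^{-1}\to X_U+\gamma P_V$. Since $K\to K^0$ and the spectral radius is continuous, (ii) follows. □

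Formulas (1) and (2) make sense for laws $\nu$ that are not empirical. The next lemma allows us to work with such laws.

**Lemma 6.** *In the model of Theorem 2 or 3, let $\nu$ have finite moments of all orders, and let (6) hold at a stationary point. Then, almost surely, every sufficiently large independent sample from $\nu$ has a regular local maximum with $\tau_E\ge\frac14(n/2)^\beta\tau_C$.*

**Proof.** Near the stationary point, $\log g$ and its first three derivatives in $\eta$ are bounded by a polynomial in $y$. By the uniform law of large numbers, the sample version of $\Lambda$ converges to $\Lambda$ in $C^2$ on a compact neighbourhood. It therefore has nondegenerate local maxima converging to the given point, and their matrices $M$ converge. Condition (6) is open, and Lemma 1(iii) finishes the proof. □

The two appendices use laws of the same form. Write $y=(x,w)$, where $x$ has at least $J$ coordinates. Let $x$ have the density $g_R$ of the equal-weight mixture of the laws $N(Re_j,I)$, $j=1,\ldots,J$. The conditional law of $w$ given $x$ will be specified in each case. The candidate stationary point is
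$$p_j=1/J,\qquad \mu_j=(Re_j,0),\qquad \Sigma_j=I . \tag{7}$$
At this point the $t_j$ depend only on $x$. For $j\ne\ell$, the arithmetic–geometric mean inequality gives
$$t_jt_\ell\,g_R\le\frac{e^{-R^2/4}}{2J}\,N\big(x;\,R(e_j+e_\ell)/2,\,I\big), \tag{8}$$
where the last factor is a Gaussian density.

## 5 Concluding remarks

For mixtures of exponential families, the largest local speed-up of cyclic CEMM is a small power of the number of parameters as soon as there are three components. Proposition 2(ii) qualifies this gain: summed over all cycles, the worst-case linearized error falls by a factor of at most $4/3$. A large asymptotic speed-up therefore comes with a long transient.

The examples are misspecified models, and both algorithms are slow on them. We make no claim about typical data. For unrestricted Gaussian mixtures with $J\ge4$, we have only placed the optimal exponent between $\beta_J$ and $\alpha_J$. Relaxation and adaptive orders, both suggested by Celeux et al., are not covered by Theorem 1.

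## A Proof of Theorem 2

Call a symmetric matrix on $(\mathbb R^{2n})^J$ *pairwise* if it is a sum $\sum_{j<\ell}N^{j\ell}$, where $N^{j\ell}\succeq0$ is supported on blocks $j$ and $\ell$.

**Every pairwise matrix is a limit of Jacobians.** Let $N$ be pairwise, and write $w=(w_1,\ldots,w_J)$. Let $U_{j\ell}$ be the ball of radius $R^{-2}$ around $R(e_j+e_\ell)/2$, and let $\pi_{j\ell}$ be its probability under $g_R$. These balls are disjoint for large $R$.

For $x\in U_{j\ell}$, let $(w_j,-w_\ell)$ be centred Gaussian with covariance $4N^{j\ell}/(J\pi_{j\ell})$, and let the other blocks of $w$ vanish. Outside the balls let $w=0$.

The normalized statistics at (7) are $s_j=\sqrt J\,(1,\,x-Re_j,\,w_j)$. Since $x\sim g_R$ and $\mathbb E[w\mid x]=0$, the point (7) is stationary. For the same reason $M=M'\oplus M''$, where $M'$ acts on the coefficients of $(1,x-Re_j)$ and $M''$ on those of $w_j$.

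Let $R\to\infty$. By (8), $M'\to0$. Uniformly on $U_{j\ell}$, we have $t_j,t_\ell\to1/2$, and the other conditional probabilities tend to zero. So (2) gives $M''\to N$. By Lemma 6, it suffices to find a pairwise $N$ such that $0\oplus N$ satisfies the open condition (6) with $\beta=\alpha_J$.

**The degenerate matrix.** Let $c$ attain the maximum in (3), scaled so that
$$b(0)+\sum_{h=1}^{J-1}|b(h)|=1 .$$
The circulant matrix $B=(b(j-\ell))_{j,\ell}$ is Hermitian and positive semidefinite, and $B\mathbf 1=0$. Identify $\mathbb R^{2n}$ with $\mathbb C^n$, and put
$$N^0=(I-B)\otimes I_n,\qquad M^0=0\oplus N^0 .$$
Each diagonal entry of $I-B$ equals the sum of the moduli of the other entries in its row. Hence $N^0$ is pairwise.

We have $M^0\preceq I$, and $V$ contains $V_0=\{J^{-1/2}\mathbf 1\otimes\xi:\xi\in\mathbb C^n\}$. By (4), the compression of $K^0$ to $V_0$ is multiplication by
$$k=1+\sum_{h=1}^{J-1}\Big(1-\frac hJ\Big)b(h)=1-\frac{b(0)}2+\frac i2\sum_rc_r\cot\frac{\pi r}J .$$
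With our scaling, $2-b(0)$ is the denominator in (3). Thus $\tan\arg k=\kappa_J$, and $|k|<2$.

**The perturbation.** Take $H$ from Lemma 5 and extend it by zero. For $L$ large, $LI-H$ is pairwise: share each diagonal block equally among the $J-1$ pairs that contain it. Then
$$N=(1-\varepsilon L)N^0+\varepsilon(LI-H)$$
is pairwise for $0<\varepsilon<1/L$. It equals $N^0-\varepsilon E$, where $E=H-L(I-N^0)$ compresses to $H$ on $V$. Lemma 5 gives (6) for small $\varepsilon$. □

## B Proof of Theorem 3

**The law of the data.** Let $x\in\mathbb R^{d-2q}$ and $w=(w_1,\ldots,w_q)$, with $w_a=\sqrt2(\cos\theta_a,\sin\theta_a)$. The *order* of a character $\exp(i\sum r_a\theta_a)$ is $\sum|r_a|$. Given $x$, let $\theta$ have density
$$1+q^{-2}\sum_{a<b}\cos(2\theta_a-2\theta_b)+\varepsilon\,\Psi(x,\theta) \tag{9}$$
with respect to the uniform law on the torus. Here $\Psi$ is a bounded real combination of characters of order four, chosen below. For small $\varepsilon$, (9) is a probability density.

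Terms of order four do not affect moments of degree at most three. So, given $x$, the vector $w$ has mean zero, identity covariance and vanishing third moments. Hence (7) is stationary for every $\varepsilon$. By (2), its Jacobian has the form $M^0-\varepsilon E$.

**The Jacobian at $\varepsilon=0$.** Take $s_j$ to be $\sqrt J$ times an orthonormal basis of Hermite polynomials of degree at most two in $(x-Re_j,w)$. Group them by their degree in $w$, which is 0, 1 or 2. The groups are orthogonal given $x$, so $M^0=M^{(0)}\oplus M^{(1)}\oplus M^{(2)}$.

For the first group, $x\sim g_R$ gives
$$u^{\sf T}(I-M^{(0)})u=\int\Big(\sum_jt_j\,u_j^{\sf T}s_j\Big)^2g_R\,dx .$$
Polynomial multiples of Gaussian densities with distinct means are linearly independent. Hence $M^{(0)}\prec I$ for every $R>0$. The matrix $M^{(1)}$ is a direct sum of copies of a principal submatrix of $M^{(0)}$, so $M^{(1)}\prec I$ as well.

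Let $F$ be the second-moment matrix of the orthonormal quadratic Hermite polynomials in $w$. Then
$$M^{(2)}=\lambda_R\,\Pi\otimes F,\qquad \Pi=I-\frac{\mathbf 1\mathbf 1^{\sf T}}J,\qquad \lambda_R=J^2\int t_1t_2\,g_R\,dx .$$
We choose the basis so that on the torus it becomes

- $\sqrt2\cos(\theta_a\pm\theta_b)$ and $\sqrt2\sin(\theta_a\pm\theta_b)$, for $a<b$;
- $\cos2\theta_a$, $\sin2\theta_a$ and $(|w_a|^2-2)/2=0$, for each $a$.

By (9), $F$ does not couple these two lists. On the second it has norm at most $\frac12+\frac1{4q}$. On the first it is diagonal. Its entry is $1+1/(2q^2)$ for
$$f_{ab}=\sqrt2\cos(\theta_a-\theta_b),$$
and at most $1$ for the other functions. So the top eigenspace of $F$ is the span of the $n$ functions $f_{ab}$, which we identify with $\mathbb R^n$.

The function $\lambda_R$ is continuous, equals $1$ at $R=0$, and tends to $0$ by (8). Choose $R>0$ with $\lambda_R(1+1/(2q^2))=1$. Then $M^0\preceq I$, the matrix $M^0$ acts as $\Pi\otimes I$ on $\mathbb R^J\otimes\mathbb R^n$, and
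$$V=\mathbf 1^\perp\otimes\mathbb R^n .$$

**The angle.** Let $\mathcal P\subset\mathbf 1^\perp$ be the plane spanned by the real and imaginary parts of $(\omega^j)_{j=1}^J$, and let $V_0=\mathcal P\otimes\mathbb R^n$. The symmetric part of $I-\Pi_-$ compresses to the scalar $1-1/(2J)$ on $\mathcal P$. Its skew part compresses to a multiple of a quarter turn. We may therefore identify $\mathcal P$ with $\mathbb C$ so that, by (4), $K^0$ compresses on $V_0$ to multiplication by
$$k=1-\frac1{2J}+\frac i{2J}\cot\frac\pi J .$$
Lemma 5 applies with $\beta=\beta_J$. By its part (i), $H$ is a sum of tensor products of symmetric operators on $\mathbf 1^\perp$ and on $\mathbb R^n$. The matrices $(e_j-e_\ell)(e_j-e_\ell)^{\sf T}$ span the symmetric operators on $\mathbf 1^\perp$. So there are symmetric $n\times n$ matrices $\Delta_{j\ell}$ with
$$H=\sum_{j<\ell}(e_j-e_\ell)(e_j-e_\ell)^{\sf T}\otimes\Delta_{j\ell}. \tag{10}$$

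**The perturbation.** It remains to choose $\Psi$ so that $E$ compresses to $H$. We use two facts of linear independence.

First, the parts of order four of the products $f_{ab}f_{cd}$, taken over unordered pairs of pairs, are linearly independent. Indeed, $f_{ab}^2$ gives $\cos(2\theta_a-2\theta_b)$, and $f_{ab}f_{ac}$ gives $\cos(2\theta_a-\theta_b-\theta_c)$. For four distinct indices, the three possible products are the three pairwise sums of
$$\cos(\theta_a+\theta_b-\theta_c-\theta_d),\qquad \cos(\theta_a+\theta_c-\theta_b-\theta_d),\qquad \cos(\theta_a+\theta_d-\theta_b-\theta_c).$$
Consequently, writing $f=(f_{ab})_{a<b}$, there are real combinations $\Psi_{j\ell}(\theta)$ of characters of order four such that $\Psi_{j\ell}\,ff^{\sf T}$ has mean $\Delta_{j\ell}$ under the uniform law.

Second, the bounded functions
$$t_jt_\ell=\frac{e^{R(x_j+x_\ell)}}{\big(\sum_{r=1}^Je^{Rx_r}\big)^2},\qquad j<\ell,$$
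are linearly independent. Their span therefore contains functions $\chi_{j\ell}$ such that $J\int\chi_{j\ell}\,t_{j'}t_{\ell'}\,g_R\,dx$ equals $1$ if $(j',\ell')=(j,\ell)$, and $0$ for every other pair $j'<\ell'$.

Take
$$\Psi(x,\theta)=-\sum_{j<\ell}\chi_{j\ell}(x)\,\Psi_{j\ell}(\theta).$$
By (2) and (10), $E$ compresses to $H$ on $V$. Lemma 5 gives (6) for small $\varepsilon$, and Lemma 6 gives the sample. □
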